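# Worst-Case Conditioning of Basis Exchanges along a Constraint Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced gradient methods parametrize a manifold defined by $m$ equations in $n$ variables by selecting $m$ basic variables, and they exchange some of them as the point moves. At each point, a basis of maximal volume distorts the Euclidean metric by a factor $O(mn)$, and it is conjectured that some basis achieves the factor $n$. We show that the smaller order cannot be maintained by small exchanges. For large $m$ and $n\ge 2m$, we obtain quadratic constraints and a feasible line segment on which two bases suffice to achieve the factor $n$. Yet every sequence of bases covering the segment and changing at most $b$ variables at a time incurs a factor at least $(mn/b)\exp(-K\sqrt{\log m})$, however many changes it makes. Conversely, the factor $6m(n-m)$ can be maintained along every path on every regular constraint manifold by changing $O(\log m)$ variables at a time. The pointwise conjecture itself is not decided.

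**Key Words.** Nonlinearly constrained optimization, reduced gradient methods, basis exchange, maximal volume, condition numbers, random matrices.

## 1. Introduction

We study the coordinate systems used by reduced gradient methods for the problem

$$\min\{f(x)\mid x\in\mathbb R^n,\ c(x)=0\},\tag{1}$$

where $c:\mathbb R^n\to\mathbb R^m$, $1\le m<n$, is twice continuously differentiable. The constraints are called *regular* if their Jacobian $A_x$ has rank $m$ at every point of $C=c^{-1}(0)$.

Gabay (Ref. 1) formulated descent methods for (1) on the manifold $C$ and implemented them in two kinds of coordinates. One kind comes from an orthogonal factorization of $A_x$ and preserves lengths in the tangent space. The other, used earlier by Gabay and Luenberger (Ref. 2), is cheaper. One selects a *basis*, that is, a set $I$ of $m$ indices whose columns form a nonsingular matrix $B$. Writing $A=A_x=[B,D]$, one parametrizes the tangent space by

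$$Z^-=\begin{bmatrix}-B^{-1}D\\ \mathrm{Id}\end{bmatrix}.$$

We call

$$\kappa(A,I)=\|Z^-\|^2=1+\|B^{-1}D\|^2=\|B^{-1}A\|^2\tag{2}$$

the *distortion* of the basis, the norm being the spectral norm. It is the largest ratio between the Euclidean metric and the metric of the coordinates. It bounds the factor by which the partition can worsen the condition number in the convergence rate of Ref. 1, Theorem 4.4. Gabay warned that a partition may be badly conditioned when the Jacobian is not. It is natural to ask how much of this loss can be avoided by choosing the partitions well.

At a single point, a basis maximizing $|\det B|$ satisfies

$$\kappa(A,I)\le 1+m(n-m);\tag{3}$$

see Hong and Pan (Ref. 3) and Gu and Eisenstat (Ref. 4). Goreinov, Tyrtyshnikov, and Zamarashkin (Ref. 5) conjectured that some basis always satisfies

$$\kappa(A,I)\le n.\tag{4}$$

Their formulation uses matrices with orthonormal columns; it is equivalent to (4), since (2) depends only on the row space of $A$. Sengupta and Pautov (Ref. 6) proved (4) for $m=2$, and Nesterenko (Ref. 7) found the cases of equality. For general $m$, the guarantees of the pivoting algorithms have the order of (3) (Refs. 8, 9).

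A descent method, however, needs a basis at every point of its trajectory, and it obtains each basis by updating the previous one. In this paper, we determine the worst-case distortion under that requirement, up to a factor $m^{o(1)}$, when $n\ge2m$ and an update may exchange about $2\log_2m$ variables. The answer has the order of (3), even on manifolds where (4) can be achieved at every point of the trajectory. The lower bound also holds for single exchanges. It allows complete knowledge of the trajectory, unlimited computation, and any number of updates.

The lower bound rests on a property of Gaussian matrices: their square submatrices with unusually small inverses form small, separated clusters. Such phenomena are familiar in random combinatorial optimization; see Gamarnik (Ref. 10). We borrow several general devices:

- the selection of sets containing many new indices, from Wein (Ref. 11);
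- the extraction of a tree from a path, from percolation theory (Ref. 12);
- a decoupling inequality of de la Peña (Ref. 13);
- the repeated duplication of variables, from Babai, Nisan, and Szegedy (Ref. 14).

The particular difficulty here is that the estimate must combine up to $m^{1-o(1)}$ submatrices, which may use the same columns over and over.

Section 2 states the results. Section 3 studies approximate nullspaces of Gaussian matrices. Section 4, the main part of the argument, establishes the clustering property. In Section 5, we construct the manifold. In Section 6, we prove the upper bound by volume sampling (Ref. 15) and an expansion theorem for basis exchanges (Ref. 16).

## 2. Schedules of Bases

The distance between two index sets of equal size is $d(I,I')=|I\setminus I'|$. Logarithms are natural unless a base is shown.

Let $x:[0,1]\to C$ be a continuous path. A *schedule* consists of times

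$$0=t_0\le t_1\le\cdots\le t_p=1$$

and sets $I_1,\ldots,I_p$ such that $I_j$ is a basis of $A_{x(t)}$ for all $t\in[t_{j-1},t_j]$. Its *width* is the largest of the numbers $d(I_j,I_{j+1})$. Its *distortion* is

$$\max_j\ \max_{t\in[t_{j-1},t_j]}\kappa(A_{x(t)},I_j).$$

The number $p$ is unrestricted. Times may coincide, so several successive updates can be made at one point; the intermediate bases then count in the distortion.

**Theorem 2.1.** There are absolute constants $K$ and $m_0$ with the following property. For all $m\ge m_0$ and $n\ge2m$, there exist regular constraints $c$, polynomial of degree two, and a line segment $x(t)$, $0\le t\le1$, of unit length in $C$, such that:

(i) the singular values of $A_{x(t)}$ lie in $[1/5,5]$, and $\|c''(y,y)\|\le7\|y\|^2$ for all $y$;

(ii) the segment has a schedule with two bases and distortion at most $n$;

(iii) for every integer $b\ge1$, every schedule of width at most $b$ has distortion at least

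$$\frac{mn}{b}\exp\bigl(-K\sqrt{\log m}\bigr).\tag{5}$$

**Theorem 2.2.** For any regular constraints with $1\le m<n$, every continuous path in $C$ has a schedule of width at most $2\log_2m+7$ and distortion at most $6m(n-m)$.

Let $\kappa^*(m,n,b)$ be the supremum, over all regular constraints and all paths, of the infimum of the distortions of schedules of width at most $b$. The two theorems give the following result.

**Corollary 2.1.** Let $m\to\infty$, with $n\ge2m$ and $2\log_2m+7\le b\le m^{o(1)}$. Then

$$\kappa^*(m,n,b)=n\,m^{1+o(1)}.$$

**Remark 2.1.** Up to its exponential factor, (5) passes from the order of (3) at $b=1$ to the order of (4) at $b=m$. In particular, any schedule achieving (4) on the segment must exchange $m^{1-o(1)}$ variables in a single update.

## 3. Approximate Nullspaces of Gaussian Matrices

**3.1. Known Estimates.** A matrix is called *Gaussian* if its entries are independent standard normal variables. We write $P_H$ for the orthogonal projector onto a subspace $H$, and $\preceq$ for the order on symmetric matrices. We use three groups of published facts.

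(G1) (Refs. 17, 18.) If $\Gamma$ is an $\ell\times p$ Gaussian matrix with $p\le\ell$, then

$$\sqrt\ell-\sqrt p\le \mathbb E\,\sigma_{\min}(\Gamma)\le \mathbb E\,\|\Gamma\|\le\sqrt\ell+\sqrt p .$$

If $\varphi$ is 1-Lipschitz for the Frobenius norm, then

$$\mathbb E\exp\bigl(s[\varphi(\Gamma)-\mathbb E\varphi(\Gamma)]\bigr)\le e^{s^2/2}\qquad\text{for all real }s.$$

If $p=\ell$, then $\mathbb P\{\sigma_{\min}(\Gamma)\le\varepsilon/\sqrt\ell\}\le\varepsilon$.

(G2) (Szarek, Ref. 19.) There are absolute constants $K_0\ge1$ and $a_0>0$ such that, for $1\le p\le\ell/2$, an $\ell\times\ell$ Gaussian matrix has at least $p$ singular values not exceeding $K_0p/\sqrt\ell$, except with probability at most $K_0e^{-a_0p^2}$.

(G3) (Geometric Brascamp–Lieb inequality; see Ref. 20.) Suppose that $\sum_iP_{H_i}\preceq\theta\,\mathrm{Id}$, with $\theta\ge1$. If $\Gamma$ is Gaussian and each event $E_i$ depends only on $P_{H_i}\Gamma$, then

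$$\mathbb P\Bigl(\bigcap_iE_i\Bigr)\le\prod_i\mathbb P(E_i)^{1/\theta}.$$

The usual statement of (G3) assumes a decomposition of the identity. The present form follows by completing $\theta^{-1}\sum_iP_{H_i}$ with rank-one terms, to which constant functions are attached.

**3.2. Adding Columns.** Let $X$ be a matrix with $k$ rows. An *$(\ell,\alpha)$-pair* for $X$ consists of two orthogonal subspaces $U,V\subset\mathbb R^k$, both of dimension $\ell$, such that

$$X^Tu=0\quad(u\in U),\qquad\|X^Tv\|\le\alpha\|v\|\quad(v\in V).$$

Adding Gaussian columns reduces the dimension of such a pair, but reduces $\alpha$ in about the same proportion.

**Lemma 3.1.** There are absolute constants $K_1\ge1$ and $a_1>0$ with the following property. Let $(U,V)$ be an $(\ell,\alpha)$-pair for a fixed matrix $X$. Let $1\le p\le\ell/8$, and let $F$ be a $k\times(\ell-p)$ Gaussian matrix. One can define almost surely, as a function of $P_{U+V}F$, a subspace $H\subset U+V$ of dimension $2p$ such that:

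(a) $H$ contains a subspace of dimension $p$ on which $[X,F]^T$ vanishes;

(b) $P_UH$ and $P_VH$ are uniformly distributed subspaces of $U$ and $V$, of dimensions $2p$ and $p$;

(c) except with probability at most $K_1e^{-a_1p^2}$,

$$\|[X,F]^Tw\|\le K_1\alpha\,(p/\ell)\,\|w\|\qquad\text{for all }w\in H.$$

**Proof.** Let $M$ and $N$ be the restrictions of $F^T$ to $U$ and $V$. In orthonormal bases, they are independent $(\ell-p)\times\ell$ Gaussian matrices. Let $Z\subset\mathbb R^{\ell-p}$ be spanned by the left singular vectors of $M$ belonging to its $2p$ smallest singular values. Let $V'\subset V$ be spanned by the right singular vectors of $P_ZN$ belonging to its $p$ largest singular values. With $M^+$ the pseudo-inverse of $M$, put

$$H=\ker M\oplus\{v-M^+Nv\mid v\in V'\}.$$

Almost surely, $M$ is onto, $F^T$ vanishes on $H$, and the dimensions are as stated. The subspace $\ker M$ gives (a). The construction commutes with orthogonal transformations of $U$ and of $V$, which gives (b).

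Complete $M$ to a square Gaussian matrix $\widetilde M$ by adding $p$ rows. By (G2), except with probability at most $K_0e^{-9a_0p^2}$, the inequality $\|\widetilde M^Tz\|\le3K_0p\|z\|/\sqrt\ell$ holds on a subspace of dimension $3p$. This subspace meets $\mathbb R^{\ell-p}$ in dimension at least $2p$. Hence the $2p$ smallest singular values of $M$ are at most $3K_0p/\sqrt\ell$, and

$$\|M^+y\|\ge\frac{\sqrt\ell}{3K_0p}\,\|P_Zy\|\qquad\text{for all }y.\tag{6}$$

Given $M$, the map $P_ZN$ is a $2p\times\ell$ Gaussian matrix. The sum of its $p$ smallest singular values is $\sqrt p$-Lipschitz, and its mean is at least $p(\sqrt\ell-\sqrt{2p})\ge p\sqrt\ell/2$. By (G1), this sum is at least $p\sqrt\ell/4$, except with probability at most $e^{-p\ell/32}\le e^{-p^2/4}$. In that case,

$$\|P_ZNv\|\ge\sqrt\ell\,\|v\|/4\qquad\text{for all }v\in V'.\tag{7}$$

Write $w\in H$ as $w=u+v-M^+Nv$, with $u\in\ker M$ and $v\in V'$. The three terms are orthogonal, so (6) and (7) give $\|v\|\le12K_0(p/\ell)\|w\|$. Since $F^Tw=0$ and $X^Tw=X^Tv$, assertion (c) follows. □

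**3.3. Adding Alternative Sets of Columns.** Independent choices of $F$ produce subspaces which overlap little, once a few directions have been removed.

**Lemma 3.2.** Let $(U,V)$ be an $(\ell,\alpha)$-pair for a fixed matrix $X$. Let $\lambda\ge4$, $\nu\ge1$, and $p$ be integers with $2\nu<p$ and $2\lambda p\le\ell$. Let $F_1,\ldots,F_\lambda$ be independent $k\times(\ell-p)$ Gaussian matrices. There is an exceptional event, depending only on the matrices $P_{U+V}F_a$, of probability at most

$$\lambda K_1e^{-a_1p^2}+2e^{-\nu\ell/2}.\tag{8}$$

Outside this event, each $[X,F_a]$ has a $(p-2\nu,\ K_1\alpha p/\ell)$-pair $(U_a,V_a)$, and

$$\sum_{a=1}^\lambda P_{U_a+V_a}\preceq36\,P_{U+V}.\tag{9}$$

**Proof.** Let $H_a$ be the subspace given by Lemma 3.1 for $F_a$. The first term of (8) accounts for the failure of (c).

We first bound $\sum_aP_{P_UH_a}$ by a standard Gaussian comparison (see Ref. 21). As an operator on $U$, this sum has the law of $OO^T$, where $O=[O_1,\ldots,O_\lambda]$ and the $O_a$ are independent uniform orthonormal $2p$-frames in $\mathbb R^\ell$. Realize $O_a$ as the orthogonal polar factor of an $\ell\times2p$ Gaussian matrix $\Gamma_a$, and put $\Gamma=[\Gamma_1,\ldots,\Gamma_\lambda]$. The positive polar factor is independent of $O_a$ and has mean $\gamma\,\mathrm{Id}$, where $\gamma\ge\sqrt\ell-\sqrt{2p}\ge\sqrt\ell/2$. Thus $\mathbb E[\Gamma\mid O]=\gamma O$.

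Let $\varphi$ be the Euclidean norm of the vector of the $\nu$ largest singular values. It is a norm, it is 1-Lipschitz, and $\mathbb E\varphi(\Gamma)\le2\sqrt{\nu\ell}$. Jensen's inequality and (G1) give

$$\mathbb E\,e^{s\gamma\varphi(O)}\le\exp\bigl(2s\sqrt{\nu\ell}+s^2/2\bigr),\qquad s\ge0.$$

If $OO^T$ has $\nu$ eigenvalues greater than 36, then $\gamma\varphi(O)>3\sqrt{\nu\ell}$. Taking $s=\sqrt{\nu\ell}$, we see that this has probability at most $e^{-\nu\ell/2}$. The same estimate applies to $\sum_aP_{P_VH_a}$.

Since $P_{H_a}\preceq P_{P_UH_a}+P_{P_VH_a}$, outside these events $\sum_aP_{H_a}$ has at most $2\nu$ eigenvalues greater than 36. Let $W$ be the span of the corresponding eigenvectors. The space $H_a\cap W^\perp$ has dimension at least $2p-2\nu$. It contains a subspace $U_a$ of dimension $p-2\nu$ on which $[X,F_a]^T$ vanishes. Choose in it a subspace $V_a\perp U_a$ of the same dimension. Then

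$$\sum_aP_{U_a+V_a}\preceq P_{W^\perp}\Bigl(\sum_aP_{H_a}\Bigr)P_{W^\perp}\preceq36\,P_{U+V}.\qquad\square$$

## 4. Chains of Square Submatrices

Let $G$ be a $k\times6k$ Gaussian matrix. For a set $S$ of $k$ column indices, put $\sigma(S)=\sigma_{\min}(G_S)$. A *$b$-chain* is a finite sequence of such sets in which consecutive members are at distance at most $b$.

**Theorem 4.1.** There is an absolute constant $K_2$ such that, for all large $k$, the following holds with probability at least $1-\exp(-k\log^2k)$. For every integer $b\ge1$, every $b$-chain whose ends are at distance at least $k/\log k$ has a member $S$ with

$$\sigma(S)^2\le(b/k)\exp\bigl(K_2\sqrt{\log k}\bigr).\tag{10}$$

We first treat a family of matrices with a product structure. We then extract a tree from an arbitrary chain and compare this tree with a product family. Throughout, $k$ exceeds a sufficiently large absolute constant.

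**4.1. Choice of Scales.** It suffices to consider $1\le b\le k$. Fix $b$, and put

$$\lambda=2\bigl\lceil e^{\sqrt{\log k}}\bigr\rceil,\qquad\nu=\lambda^{15},\qquad r=\lambda^{17}\lceil\sqrt b\,\rceil,$$

$$L_0=\lambda^{18}\lceil\sqrt b\,\rceil^2,\qquad L_j=(100\lambda)^jL_0.$$

Thus $L_0\ge b$ and $r^2=\lambda\nu L_0$. Put also

$$R_0=0,\qquad R_j=5\lambda L_j\quad(j\ge1).$$

Until Section 4.5, assume that $R_1\le k/\log k$. Let $h\ge1$ be the largest integer with $R_h\le k/\log k$. Then

$$\lambda^h\le k,\qquad h\le\sqrt{\log k}\le\log\lambda,\qquad L_h\ge k/\lambda^3.\tag{11}$$

Finally, let

$$\eta=2K_0(2K_1)^{h+1}r/\sqrt k.$$

By (11), $\eta^2$ does not exceed the right side of (10), for a suitable absolute constant $K_2$.

**4.2. Product Families.**

**Proposition 4.1.** Let $s_j\in[L_j,2L_j]$ be integers, $1\le j\le h$. Let $Y$ and $F_{j,a}$, $1\le j\le h$, $1\le a\le\lambda$, be independent Gaussian matrices with $k$ rows. Suppose that $F_{j,a}$ has $s_j$ columns and $Y$ has $k-\sum_js_j$ columns. The probability that all the $\lambda^h$ square matrices

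$$[Y,F_{h,a_h},\ldots,F_{1,a_1}]\tag{12}$$

have smallest singular value greater than $\eta$ is at most

$$\exp\bigl(-\nu L_h/(7\cdot7200^h)\bigr).\tag{13}$$

**Proof.** Define

$$\ell_0=L_0,\qquad\ell_j=\ell_{j-1}+2\nu+s_j,\qquad\alpha_j=2K_0(2K_1)^{h-j}\ell_j/\sqrt k .$$

By induction, $L_j\le\ell_j\le3L_j$. Split $Y=[Y_1,Y_2,Y_3]$ into parts having

$$k-\ell_h,\qquad L_0-r,\qquad r+2\nu h$$

columns. We reveal $Y_1$, then the matrices $F_{j,a}$ in decreasing order of $j$, and then $Y_2$.

At stage $j$, where $h\ge j\ge0$, the matrices $Y_1$ and $F_{i,a}$, $i>j$, are known. We seek to retain exactly $M_j=(\lambda/2)^{h-j}$ of the partial matrices

$$[Y_1,F_{h,a_h},\ldots,F_{j+1,a_{j+1}}].$$

Each is to carry an $(\ell_j,\alpha_j)$-pair $(U,V)$, determined by the known matrices, in such a way that

$$\sum P_{U+V}\preceq36^{h-j}\,\mathrm{Id}.\tag{14}$$

For stage $h$, complete $Y_1$ to a square Gaussian matrix and apply (G2) with $p=2\ell_h$. Except with probability at most $e^{-\nu L_h/3}$, the $2\ell_h$ smallest eigenvalues of $Y_1Y_1^T$ are at most $\alpha_h^2$. At least $\ell_h$ of them vanish, and the eigenvectors give the required pair.

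Suppose that stage $j\ge1$ has been reached, and condition on the known matrices. Apply Lemma 3.2 to each retained matrix, with $p=\ell_{j-1}+2\nu$ and the matrices $F_{j,1},\ldots,F_{j,\lambda}$. Its hypotheses hold, because $\ell_j-p=s_j$ and $p\le4L_{j-1}$. Moreover,

$$a_1p^2\ge a_1L_0L_j/(100\lambda)\ge\nu L_j .$$

Each exceptional event therefore has probability at most $e^{-\nu L_j/3}$.

These events involve the same new columns. However, each depends only on their projections onto its own space $U+V$. By (14), (G3), and a union bound over subsets, the probability that at least half of them occur is at most

$$2^{M_j}\exp\Bigl(-\frac{\nu L_jM_j}{6\cdot36^{h-j}}\Bigr)\le2^k\exp\Bigl(-\frac{\nu L_h}{6\cdot7200^h}\Bigr).\tag{15}$$

Otherwise, the successful matrices have at least $\lambda M_j/2=M_{j-1}$ extensions. Since $p\le2\ell_{j-1}$, each extension has an $(\ell_{j-1},\alpha_{j-1})$-pair. Inequality (9) gives (14) for stage $j-1$.

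At stage 0, apply Lemma 3.1 to each retained matrix, with $F=Y_2$ and $p=r$. Here $r\le L_0/8$ and $a_1r^2\ge\nu L_0$, so (15) applies with $j=0$ as well. Outside its exceptional event, we obtain one of the matrices (12) and a subspace of dimension $2r$ on which the transpose of that matrix, with $Y_3$ omitted, has norm at most $\eta$. Since $Y_3$ has $r+2\nu h<2r$ columns, this subspace contains a unit vector annihilated by $Y_3^T$. The complete matrix thus has smallest singular value at most $\eta$.

The total probability of failure is at most $h+2$ times the right side of (15). By (11), $\nu L_h/7200^h\ge k\lambda^2$, and (13) follows. □

**4.3. Extraction of a Tree.** A *tree of height* 0 is a set of $k$ indices, which is its only *leaf*; it has no *blocks*. A *tree of height* $j\ge1$ consists of trees $T_1,\ldots,T_\lambda$ of height $j-1$ and sets $J_1,\ldots,J_\lambda$, each of $2L_j$ indices, such that, for every $a$:

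(T1) $J_a$ meets no leaf of $T_1,\ldots,T_{a-1}$;

(T2) $J_a$ meets no block of $T_a$;

(T3) every leaf of $T_a$ contains at least $L_j$ elements of $J_a$.

Its leaves are those of the $T_a$. Its blocks are the sets $J_a$ together with the blocks of the $T_a$.

**Lemma 4.1.** Let a $b$-chain start at $S$ and end at its first member $Q$ with $d(S,Q)\ge R_j$. One can construct a tree of height $j$ whose leaves are members of the chain, with two further properties: its leaves contain altogether at most $R_j$ indices outside $S$, and its blocks contain altogether at most $R_j$ indices. For fixed $S$, the construction produces at most $k^{6\lambda R_j}$ different lists of leaves as the chain varies.

**Proof.** For $j=0$, take the leaf $S$. Let $j\ge1$, and note that $R_{j-1}+b\le L_j$. Starting from $W_0=S$, we construct increasing sets $W_a$ satisfying

$$|W_a\setminus S|\le4aL_j.\tag{16}$$

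Suppose that $W_{a-1}$ is known, with $a\le\lambda$. By (16), $|Q\setminus W_{a-1}|\ge3L_j$. Let $S_a$ be the first member of the chain with at least $3L_j$ indices outside $W_{a-1}$. It has fewer than $3L_j+b$ such indices. Hence

$$d(S,S_a)\le4\lambda L_j,\qquad d(S_a,Q)\ge\lambda L_j\ge R_{j-1}.$$

Follow the chain from $S_a$ until its distance from $S_a$ is first at least $R_{j-1}$. The induction hypothesis gives a tree $T_a$ in this part of the chain. Each of its leaves is within distance $R_{j-1}+b\le L_j$ of $S_a$.

The blocks of $T_a$ contain at most $R_{j-1}\le L_j$ indices. We can therefore choose $J_a\subset S_a\setminus W_{a-1}$, of size $2L_j$, avoiding them. Let $W_a$ be the union of $W_{a-1}$, $S_a$, and the leaves of $T_a$. This adds at most $3L_j+b+R_{j-1}\le4L_j$ indices, which proves (16).

Properties (T1)–(T3) hold by construction. The leaves contain at most $4\lambda L_j\le R_j$ indices outside $S$. The blocks contain at most $\lambda(2L_j+R_{j-1})\le R_j$ indices.

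Finally, there are at most $(5k^2+1)^{R_j}\le k^{3R_j}$ possibilities for each $S_a$. The number of lists is at most

$$\bigl(k^{3R_j}k^{6\lambda R_{j-1}}\bigr)^\lambda\le k^{6\lambda R_j}.\qquad\square$$

**4.4. Duplication of Blocks.** Different branches of a tree may share their lower blocks in an arbitrary way. The next lemma removes the need to describe this sharing.

**Lemma 4.2.** For any fixed tree of height $h$,

$$\mathbb P\{\sigma(S)>\eta\text{ for every leaf }S\}\le\exp(-k\lambda^2/7).\tag{17}$$

**Proof.** Consider first arbitrary events $E_1,\ldots,E_\lambda$. Let $q_a$ be the conditional probability of $E_a$ given the indicators of the preceding events. With the convention $0/0=0$, successive conditioning gives $\mathbb E\prod_a(\mathbf 1_{E_a}/q_a)\le1$. By the Cauchy–Schwarz and Hölder inequalities,

$$\mathbb P\Bigl(\bigcap_aE_a\Bigr)^2\le\mathbb E\prod_aq_a\le\max_a\mathbb E\,q_a^\lambda.\tag{18}$$

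Suppose that the events are functions of independent columns, and that $E_1,\ldots,E_{a-1}$ do not involve the columns in $J_a$. Jensen's inequality gives

$$\mathbb E\,q_a^\lambda\le\mathbb E\bigl[\mathbb P(E_a\mid\text{all columns outside }J_a)^\lambda\bigr].\tag{19}$$

The right side is the probability that $E_a$ occurs for each of $\lambda$ independent copies of the columns in $J_a$, all other columns being shared.

Apply this at the root, with $E_a$ the event that $\sigma>\eta$ on all leaves of $T_a$. Property (T1) justifies (19). We select one subtree attaining the maximum in (18) and make $\lambda$ copies of its block $J_a$.

Now repeat the operation in the selected subtree. The event attached to a child requires $\sigma>\eta$ for all its leaves and all choices of copies of the blocks already selected. By (T2), the block of this child is disjoint from those blocks, so its columns have not yet been copied. By (T1), the events attached to the preceding children do not involve these columns. Thus (18) and (19) apply again.

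After $h$ repetitions, there remain one leaf $S$ and disjoint blocks $J^{(h)},\ldots,J^{(1)}$, each with $\lambda$ independent copies. By (T3), $s_j=|S\cap J^{(j)}|$ lies in $[L_j,2L_j]$. The resulting matrices form exactly a family (12).

Consequently, the left side of (17), raised to the power $2^h$, is at most (13). By (11), $14400^h\le\lambda^{10}$ and $\nu L_h\ge k\lambda^{12}$, which gives (17). □

**4.5. Proof of Theorem 4.1.** Suppose first that $R_1\le k/\log k$. Every chain in the theorem reaches distance $R_h$ from its first member, so Lemma 4.1 gives a tree of height $h$. The number of possible lists of leaves is at most

$$2^{6k}k^{6\lambda R_h}\le e^{7\lambda k}.$$

For each list, fix one tree having those leaves. By Lemma 4.2, the probability that some chain has $\sigma>\eta$ throughout is at most $\exp(7\lambda k-k\lambda^2/7)$.

Suppose next that $R_1>k/\log k$. Then $L_0\ge k/\lambda^3$, and so $b\ge k/(4\lambda^{21})$. For $K_2$ large enough, the right side of (10) is at least $\lambda$. Apply (G2) with $p=\lceil\sqrt k\log^2k\rceil$ to every $G_S$. Except with probability at most $2^{6k}K_0\exp(-a_0k\log^4k)$, all sets $S$ satisfy

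$$\sigma(S)^2\le4K_0^2\log^4k\le\lambda .$$

Summing the probabilities of failure over $1\le b\le k$ completes the proof. □

## 5. Construction of the Manifold

The exceptional probability in Theorem 4.1 is small enough that we can also require two particular submatrices to have unusually small inverses.

**Lemma 5.1.** For all large $k$, there is a matrix $G=[G_1,G_2]$, with $G_1,G_2$ of size $k\times3k$, which satisfies the conclusion of Theorem 4.1 and has the following properties. For $i=1,2$,

$$(k/9)\,\mathrm{Id}\preceq G_iG_i^T\preceq19k\,\mathrm{Id},\tag{20}$$

and the first $k$ columns of $G_i$ form a matrix with smallest singular value at least $\sqrt7$.

**Proof.** For a $k\times k$ Gaussian matrix $\Gamma$, the eigenvalues of $\Gamma\Gamma^T$ have a density proportional to

$$\prod_i\theta_i^{-1/2}e^{-\theta_i/2}\prod_{i<j}|\theta_i-\theta_j|$$

(Ref. 18). By (G1), they all lie in $[k^{-2},9k]$ with probability at least $1/2$. On this set, adding 7 to every eigenvalue multiplies the density by at least $e^{-7k/2}(8k^2)^{-k/2}$. Hence they all lie in $[7,10k]$ with probability at least $k^{-2k}$.

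Again by (G1), the singular values of a $k\times2k$ Gaussian matrix lie in $[\sqrt k/3,3\sqrt k]$ with probability at least $1/2$.

Impose the first condition on the first $k$ columns of each $G_i$, and the second on its remaining $2k$ columns. These four independent events imply the stated inequalities. They occur together with probability at least $k^{-4k}/4$, which exceeds $\exp(-k\log^2k)$. □

**Proof of Theorem 2.1.** Put $k=\lfloor m/6\rfloor$ and $q=\lfloor n/(12k)\rfloor$. Then $q\ge1$ and

$$n/24\le kq\le n/12.$$

Take variables $u^1,\ldots,u^q,v^1,\ldots,v^q\in\mathbb R^{3k}$, $w\in\mathbb R^{m-k}$, and $t\in\mathbb R$. Their number is at most $n$; any remaining variables will not appear in the constraints. With $G$ as in Lemma 5.1, define

$$c(x)=\left(\frac{(1-t)\,G_1\sum_iu^i+t\,G_2\sum_iv^i}{\sqrt{kq}},\ \ w\right).\tag{21}$$

The numbers $t$ and $1-t$ never vanish together, so the constraints are regular. Let $x(t)$, $0\le t\le1$, be the point whose coordinates other than $t$ are zero. It belongs to $C$.

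Along this segment, the Jacobian consists of an identity block for $w$, some zero columns, and a block $\widehat A$ for $(u,v)$ satisfying

$$\widehat A\widehat A^T=\bigl[(1-t)^2G_1G_1^T+t^2G_2G_2^T\bigr]/k .$$

By (20), the eigenvalues of this matrix lie in $[1/18,19]$. The quadratic part of (21) is $t$ times a linear map of $(u,v)$ of norm at most $\sqrt{38}$. This proves (i).

Every basis $I$ at $x(t)$ consists of the variables $w$ and of $k$ variables among $(u,v)$. The latter correspond to a set $S$ of $k$ distinct columns of $G$. Their basic matrix is

$$\widehat B=G_S\Delta/\sqrt{kq},$$

where $\Delta$ is diagonal with nonzero entries, each equal to $t$ or $1-t$. The distortion is $\|\widehat B^{-1}\widehat A\|^2$.

For $t\le1/2$, use the first $k$ components of $u^1$. For $t\ge1/2$, use the first $k$ components of $v^1$. In both cases $\sigma_{\min}(\widehat B)^2\ge7/(4kq)$, so the distortion is at most $76kq/7\le n$. This proves (ii).

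For an arbitrary basis, $\|\Delta\|\le1$ gives

$$\kappa(A_{x(t)},I)\ge\frac{\sigma_{\min}(\widehat A)^2}{\sigma_{\min}(\widehat B)^2}\ge\frac{kq}{18\,\sigma(S)^2}\ge\frac{n}{432\,\sigma(S)^2}.\tag{22}$$

A schedule of width at most $b$ determines a $b$-chain of sets $S$. At $t=0$, only columns of $G_1$ can be basic; at $t=1$, only columns of $G_2$ can be. The ends of the chain are therefore at distance $k$. One member satisfies (10), and (22) gives (5) for a suitable absolute constant $K$. □

**Remark 5.1.** The proof of (iii) does not use the order in which the points are visited. It applies to any finite sequence of iterates on the segment which starts at $x(0)$ and ends at $x(1)$, provided successive bases are at distance at most $b$.

**Remark 5.2.** Let $x^*$ lie on the segment, and take $f(x)=\frac12\|x-x^*\|^2$. The reduced Hessian at $x^*$ is the identity in orthogonal coordinates and $(Z^-)^TZ^-$ in partitioned coordinates. The latter has smallest eigenvalue 1, since the column of the variable $t$ is zero. Its condition number is therefore exactly the distortion (2).

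## 6. Schedules of Logarithmic Width

Maximizing the volume at every point gives (3), but gives no useful bound on the distance between successive bases. We instead follow bases which are typical for volume sampling, and repair each one locally.

Let $A$ be an $m\times n$ matrix of rank $m$. For each set $I$ of $m$ indices, put

$$\pi_A(I)=\det(A_I)^2/\det(AA^T).$$

This is a probability distribution, by the Cauchy–Binet formula. For a basis $I$, Cramer's rule gives

$$\kappa(A,I)\le1+\|B^{-1}D\|_F^2=1+\sum_{d(I,J)=1}\frac{\pi_A(J)}{\pi_A(I)}.\tag{23}$$

The distribution $\pi_A$ is determinantal, hence strongly log-concave. By the theorem of Anari, Liu, Oveis Gharan, and Vinzant (Ref. 16), there is a reversible Markov chain on the bases, moving by single exchanges, with stationary distribution $\pi_A$ and spectral gap at least $1/m$. In particular, the stationary flow out of a family of mass $z$ is at least $z(1-z)/m$.

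**Proposition 6.1.** There is a family $\mathcal K$ of bases, connected by single exchanges, with $\pi_A(\mathcal K)>2/3$ and the following property. Each $I\in\mathcal K$ can be assigned a basis $\rho(I)$ such that

$$d(I,\rho(I))\le\log_2m+3,\qquad\kappa(A,\rho(I))\le1+4m(n-m).$$

**Proof.** Put $\mu=\min(m,n-m)$. For a basis $I$ and $0\le j\le\mu$, let $e_j(I)$ be the mean of $\pi_A(J)/\pi_A(I)$ over all sets $J$ at distance $j$ from $I$. By the symmetry of the distance,

$$\sum_I\pi_A(I)e_j(I)\le1.$$

Call $I$ *typical* if $e_j(I)\le8m\,2^j$ for all $j$. By Markov's inequality, the other bases have total mass at most $1/(8m)$.

Consider the components of the typical bases under single exchanges. If none had mass greater than $2/3$, some union of components would have mass in $[1/3,2/3]$. The flow out of this union would be at least $2/(9m)$. All of it would enter bases which are not typical, and by stationarity such a flow is at most $1/(8m)$. This is a contradiction, so there is a component $\mathcal K$ of mass greater than $2/3$.

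Fix $I\in\mathcal K$, and write $e_j=e_j(I)$. Let $j$ be the least index for which $j=\mu$ or $e_{j+1}\le4e_j$. Since $e_0=1$,

$$4^j\le e_j\le8m\,2^j,$$

and so $j\le\log_2m+3$. Each of $e_{j-1},e_j,e_{j+1}$ which is defined is at most $4e_j$.

Choose $J$ uniformly at distance $j$ from $I$, and then $J'$ uniformly among the $m(n-m)$ neighbors of $J$. Given its distance from $I$, the set $J'$ is uniformly distributed. Hence $\mathbb E\pi_A(J')\le4\,\mathbb E\pi_A(J)$, and $\mathbb E\pi_A(J)>0$. Some basis $J$ at distance $j$ from $I$ therefore satisfies

$$\sum_{d(J,J')=1}\pi_A(J')\le4m(n-m)\,\pi_A(J).$$

By (23), we may take $\rho(I)=J$. □

**Proof of Theorem 2.2.** Apply Proposition 6.1 at a point of the path. At all sufficiently close points, the same family has mass greater than $1/2$, and its repaired bases have distortion less than $6m(n-m)$. By compactness, we can divide $[0,1]$ into finitely many closed intervals, on the $i$th of which one family $\mathcal K_i$ and one map $\rho_i$ have these properties.

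At the common endpoint of two consecutive intervals, both families have mass greater than $1/2$. They therefore share a basis $I_i$. In the first and last families, choose the missing initial and final bases arbitrarily.

On the $i$th interval, join $I_{i-1}$ to $I_i$ by single exchanges in $\mathcal K_i$, and use the images of these bases under $\rho_i$. At the endpoint, pass from $\rho_i(I_i)$ to $\rho_{i+1}(I_i)$. Every update changes at most $2(\log_2m+3)+1$ variables. □

**Remark 6.1.** A typical basis has distortion at most $1+16m^2(n-m)$, by (23). If the repairs are omitted, the same proof gives a schedule of width one and distortion at most $18m^2(n-m)$.

## 7. Conclusions

The existence of a well-conditioned partition at every point does not ensure that such partitions can be followed by small updates. For $n\ge2m$ and updates of $2\log_2m+7$ variables, the optimal worst-case distortion is $n\,m^{1+o(1)}$, the order of the maximal-volume bound. This loss already occurs along a straight segment, for quadratic constraints with a well-conditioned Jacobian and bounded second derivatives. The orthogonal coordinates of Ref. 1 have no distortion at all.

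Three questions remain open. We have not decided the pointwise conjecture (4). For single exchanges, our bounds leave a gap between $n\,m^{1-o(1)}$ and $O(nm^2)$. Finally, we have not shown that the order $mn/b$ in (5) can be attained when $b$ is a positive power of $m$.
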